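\documentclass[11pt,leqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\DD}{\mathbb D}

\title{Diagonalization in Time for Optimal Control of a Subdiffusion model:\\ Sharp Condition Numbers on Uniform Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time discretization of an unconstrained distributed subdiffusion control problem produces a dense non-normal matrix that couples state and adjoint. The waveform relaxation analysis of Sana and Mandal assumes that this matrix is diagonalizable and leaves its eigenvector condition number unestimated. We treat both questions for the L1 and Gr\"unwald--Letnikov schemes of order $0<\alpha<1$ on uniform meshes of $[0,T]$ with step $\tau$. Let $\sigma$ be the regularization parameter. If $\sigma/T^{2\alpha}$ is below a threshold depending only on $\alpha$ and the scheme, the matrix is diagonalizable for every step size, and its best eigenvector condition number has the exact order $1+\sqrt\sigma\,\tau^{-\alpha}$. The same holds for every other value of $\sigma/T^{2\alpha}$ outside a countable set, with constants depending on that value. For a time-independent diffusion coefficient, the unmodified optimality system then splits into one independent elliptic problem per interior time node. For every $\sigma$, all but a number of these problems bounded independently of $\tau$ decouple, and the continuous time operator has a complete system of root vectors.
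\end{abstract}

\section{Introduction}
This article takes up a question left by Soura Sana and Bankim C.\ Mandal in ``Optimal Control of a Subdiffusion model using Neumann-Neumann and Dirichlet-Neumann Waveform Relaxation Algorithms'' \cite{SM}. They discretize the optimality system in time by the L1 scheme and obtain a matrix $\mathbb L$ that couples the forward state to the backward adjoint. Their convergence theorems for the two algorithms (NNWR and DNWR) assume a diagonalization $\mathbb L=P\Lambda P^{-1}$, and their bounds contain the condition number of $P$. In the time-periodic setting of \cite{CHM}, Fourier analysis supplies such a decomposition. Without periodicity it is far from evident. On a uniform mesh the L1 matrix is similar to a single Jordan block, and on a fine mesh the coupling is small in comparison with it.

The question also matters for time-parallel computing. A diagonalizable time matrix gives a direct parallel-in-time solver \cite{MR}, in which errors are amplified by the eigenvector condition number. For initial value problems one must change the discretization to obtain such a matrix. Geometric time steps limit the number $n$ of steps severely \cite{GHRT}, and the boundary value method of Liu, Wang, Wu and Zhou has condition number $O(n^2)$ \cite{LWWZ}. For non-periodic parabolic control problems, the usual approach diagonalizes a circulant-type modification and then iterates \cite{WZ,BSM,HFL,Garai}. We know of no earlier diagonalization result for the non-periodic fractional optimality system.

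We show that the coupling between state and adjoint can make such modifications unnecessary. Consider the L1 or Gr\"unwald--Letnikov scheme with $0<\alpha<1$ and uniform step $\tau$. If $\sigma/T^{2\alpha}$ is small enough, independently of $\tau$, then the time matrix is diagonalizable and
\[
\min_P\ \|P\|_2\|P^{-1}\|_2\ \asymp\ 1+\frac{\sqrt\sigma}{\tau^\alpha}.
\]
Here the adjoint is scaled by $\sigma^{-1/2}$ and $P$ ranges over all eigenvector matrices. In this range the condition number is thus bounded when $\sigma\lesssim\tau^{2\alpha}$, and it grows only like $n^\alpha$ under mesh refinement. The result extends to all values of $\sigma/T^{2\alpha}$ outside a countable set, with constants depending on the value (Theorem~\ref{main}). The upper bound has no exceptional values if one triangular block of bounded size is allowed (Theorem~\ref{block}). As a consequence, the continuous forward--backward operator has a complete system of root vectors (Theorem~\ref{complete}), although the fractional derivative alone has empty spectrum.

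The proof reduces the coupled eigenvalue problem to one scalar Wiener--Hopf factorization and a phase equation. Phase equations of this kind are known for Hermitian Toeplitz matrices \cite{DIK,BBGM}, and related techniques apply to self-adjoint fractional operators \cite{Kw,CK}. Reversing the rows of a Toeplitz matrix to make it symmetric is a device used in \cite{PW}. For nearest-neighbour chains, the drastic spectral effect of coupling two opposite directions is known as the critical non-Hermitian skin effect \cite{LLMG}. Our matrix is non-normal, its symbol is singular, and the estimates must be uniform from weak to strong coupling. This uniformity comes from the splitting \eqref{split}, which shows that the large part of the relevant Hankel symbol contributes nothing.

Section~\ref{model} introduces the semi-discrete problem and Section~\ref{algo} the direct algorithm. Section~\ref{aux} contains auxiliary results, and Section~\ref{eig} constructs the eigenpairs. The main theorems are proved in Section~\ref{condsec} and applied to DNWR and NNWR in Section~\ref{wr}.

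\section{Semi-discrete Optimal Control of a subdiffusion model}\label{model}
Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $0<\alpha<1$. Let $A=-\nabla\cdot(\kappa(\boldsymbol x)\nabla)$ with homogeneous Dirichlet conditions, where $\kappa$ lies between two positive constants. We minimize
\[
\tfrac12\|y-y_Q\|^2_{L^2((0,T)\times\Omega)}+\tfrac\sigma2\|u\|^2_{L^2((0,T)\times\Omega)}
\quad\text{subject to}\quad {}_0D_t^\alpha y+Ay=f+u,\quad y(0)=0 .
\]
With left and right Caputo derivatives, the optimality conditions \cite{Mo,SM} are $u=-p/\sigma$ and
\[
{}_0D_t^\alpha y+Ay+\sigma^{-1}p=f,\qquad {}_TD_t^\alpha p+Ap-y=-y_Q,\qquad y(0)=p(T)=0 .
\]

Let $n\ge2$, $N=n+1$ and $\tau=T/N$. The left derivative at $t=j\tau$ is replaced by $\tau^{-\alpha}\sum_{k=1}^ja_{j-k}y^k$, and the right derivative by the mirrored formula. Throughout we assume that
\begin{equation}\label{symbol}
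a(z):=\sum_{k\ge0}a_kz^k=(1-z)\int_0^1\frac{d\mu(t)}{1-tz},\qquad
\frac{d\mu}{dt}\sim\frac{\sin\pi\alpha}{\pi}(1-t)^{\alpha-1}\quad(t\to1),
\end{equation}
for a finite, positive, absolutely continuous measure $\mu$. The L1 scheme satisfies \eqref{symbol}, because its coefficients of $a(z)/(1-z)$ are
\[
\frac{(k+1)^{1-\alpha}-k^{1-\alpha}}{\Gamma(2-\alpha)}
=\frac{\sin\pi\alpha}{\pi}\int_0^\infty e^{-ky}(1-e^{-y})y^{\alpha-2}\,dy .
\]
So does the Gr\"unwald--Letnikov scheme $a(z)=(1-z)^\alpha$, with $d\mu=\pi^{-1}\sin(\pi\alpha)\,t^{-\alpha}(1-t)^{\alpha-1}dt$.

Let $L=(a_{j-k})$ be the lower triangular Toeplitz matrix of order $n$, and let $J$ be the exchange matrix. The vectors $Y=(y^1,\dots,y^n)^T$ and $Q=(p^n,\dots,p^1)^T$ satisfy
\[
(\tau^{-\alpha}L+A)Y+\sigma^{-1}JQ=\mathbf f_1,\qquad(\tau^{-\alpha}L+A)Q-JY=\mathbf f_2
\]
with real data $\mathbf f_1,\mathbf f_2$. The values $y^N$ and $p^0$ do not enter these equations. For $Z=Y-i\sigma^{-1/2}Q$ and $\mathbf f=\mathbf f_1-i\sigma^{-1/2}\mathbf f_2$ the system becomes
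\begin{equation}\label{system}
(\tau^{-\alpha}M+A)Z=\mathbf f,\qquad M:=L+ibJ,\qquad b:=\frac{\tau^\alpha}{\sqrt\sigma},\qquad\beta:=bN^\alpha=\frac{T^\alpha}{\sqrt\sigma}.
\end{equation}
We call $M$ the time matrix. Note that $\beta$ does not depend on the mesh.

Vector and matrix norms are Euclidean, and $\cond(P)=\|P\|\|P^{-1}\|$. Since $JL$ is real symmetric,
\begin{equation}\label{elem}
M^TJ=JM,\qquad\|(M-t)v\|=\|(J(L-t)+ib)v\|\ge b\|v\|\quad(t\in\mathbb R).
\end{equation}
In particular every eigenvalue satisfies $|\Im\lambda|\ge b$. Put $M_\eps=L+i\eps bJ$ for $\eps=\pm1$. As $M_{-1}=\overline M$, it suffices to find the eigenvalues of $M_1$ and $M_{-1}$ in the upper half-plane.

\section{The Time Diagonalization algorithm}\label{algo}
If $M=P\,\mathrm{diag}(\lambda_j)P^{-1}$, the method of \cite{MR} solves \eqref{system} in three steps:
\begin{equation}\label{direct}
\hat{\mathbf f}=P^{-1}\mathbf f,\qquad(\tau^{-\alpha}\lambda_j+A)\hat Z_j=\hat{\mathbf f}_j\quad(j=1,\dots,n),\qquad Z=P\hat Z .
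\end{equation}
The $n$ elliptic problems are independent. They are well posed because $L+L^T$ is positive definite by \eqref{cs} below, so that $\Re\lambda_j>0$. If the eigenvalues are distinct, then $P^TJP$ is diagonal by \eqref{elem}, and $P^{-1}=(P^TJP)^{-1}P^TJ$ is explicit. If each elliptic problem is solved with relative error at most $\epsilon$ in $L^2(\Omega)$, the relative error of $Z$ in $L^2(\Omega)^n$ is at most $\epsilon\cond(P)$. Our task is to construct $P$ and to estimate $\cond(P)$.

\section{Auxiliary Results}\label{aux}
Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$ and $\mu$. We write $\DD$ for the open unit disc, $\tilde\varphi(z)=\varphi(1/z)$, and $x=2-z-1/z=2-2\cos\theta$ for $z=e^{i\theta}$. By \eqref{symbol}, $a(e^{\pm i\theta})=c(\theta)\mp is(\theta)$, where
\begin{equation}\label{cs}
c(\theta)=\frac x2\int\frac{(1+t)\,d\mu}{(1-t)^2+tx},\qquad s(\theta)=\sin\theta\int\frac{(1-t)\,d\mu}{(1-t)^2+tx}.
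\end{equation}
We use an annulus pinched at $z=1$ and a rhombus around $(0,\pi)$:
\[
\cA_\delta=\{e^{i\theta}:|\Im\theta|<\delta\min(\Re\theta,2\pi-\Re\theta)\},\qquad
\cO_\delta=\{\omega:|\Im\omega|<\delta\min(\Re\omega,\pi-\Re\omega)\}.
\]
The inner boundary of $\cA_\delta$, oriented counterclockwise, is denoted by $\Gamma_\delta$.

For $\omega\in\cO_\delta$ put $\zeta=e^{-i\omega}$, $x_0=2-2\cos\omega$ and
\[
r=\sqrt{s(\omega)^2+b^2},\qquad\lambda(\omega)=c(\omega)+ir,\qquad\nu=\log\frac{r+s(\omega)}b,\qquad\gamma=1+\frac{|s(\omega)|}b .
\]
Then $b\sinh\nu=s(\omega)$, $b\cosh\nu=r$ and
\begin{equation}\label{lam}
\lambda=\lambda(\omega)=a(\zeta)+ibe^{-\nu}=a(1/\zeta)+ibe^{\nu}.
\end{equation}
We need the divided differences
\begin{align*}
q(z)&=\frac{a(z)-a(\zeta)}{\zeta-z}=\int\frac{(1-t)\,d\mu}{(1-tz)(1-t\zeta)},\\
h(z)&=\frac{c(\theta)-c(\omega)}{x-x_0}=\int\frac{(1+t)(1-t)^2\,d\mu}{2((1-t)^2+tx)((1-t)^2+tx_0)}.
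\end{align*}
Expanding with \eqref{lam} and $(\zeta-z)(\zeta-1/z)=\zeta(x-x_0)$ gives
\begin{equation}\label{Delta}
\Delta:=(a-\lambda)(\tilde a-\lambda)+b^2=(x-x_0)\Phi,\qquad\Phi:=\zeta q\tilde q-2ibe^{-\nu}h .
\end{equation}

\begin{lemma}\label{symb}
There is a small $\delta>0$ such that the following hold for $b>0$, $\omega\in\cO_{\delta/2}$ and $z\in\cA_{4\delta}$, with $w=|1-z|+|\omega|$.
\begin{enumerate}
\item[(i)] $|s(\omega)|\asymp|\omega|^\alpha|\pi-\omega|$, $\Re\lambda\asymp|\omega|^\alpha$, $\Im\lambda\asymp|r|\asymp b\gamma$, $|\nu|\lesssim|s(\omega)|/b$ and $\nu=\log\gamma+O(1)$.
\item[(ii)] $|q|\asymp w^{\alpha-1}$, $|h|\asymp w^{\alpha-2}$, $|\Phi|\asymp w^{\alpha-2}(w^\alpha+b)$, $|\arg h|\le\frac14$ and $|\arg(i\Phi)|\le2$.
\item[(iii)] $q$ has no zero in $\overline\DD$.
\item[(iv)] If $|1-z|/|\omega|$ is small, then $q$, $h$ and $\Phi$ differ from their values at $1$ by a relative amount $O((|1-z|/|\omega|)^\alpha)$.
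\end{enumerate}
\end{lemma}
\begin{proof}
We first work in $\cA_{\delta_0}$ and $\cO_{\delta_0}$ for a small fixed $\delta_0$. There $x$, $x_0$ and $\sin\omega$ have argument $O(\delta_0)$. Hence so do $c(\omega)$, $s(\omega)$, $r$ and $h$. The integral formulas give $|c(\omega)|\asymp|\omega|^\alpha$ and the stated sizes of $s$, $r$ and $h$. We have $|\Im r|\lesssim\delta_0|s|$ because $\Im r^2=\Im s^2$. We also have $|\Im c(\omega)|\lesssim|\Im\omega||\omega|^{\alpha-1}\lesssim\delta_0|s|$ and $|r+s-b|\lesssim|s|$. This gives (i). Since $|1-tz|\asymp1-t+|1-z|$, we get $|a(z)|\lesssim|1-z|^\alpha$ and the upper bounds in (ii).

Now let $\omega$ be real and $|z|=1$. From
\[
\zeta q\tilde q\,(x-x_0)=|a(z)|^2-|a(\zeta)|^2-2a(\zeta)(c(\theta)-c(\omega))
\]
we get $\Im(\zeta q\tilde q)=-2s(\omega)h$. Therefore
\begin{equation}\label{Phireal}
\Im\Phi=-2rh<0,\qquad|\Phi|^2=|q\tilde q|^2+4b^2h^2 .
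\end{equation}
The quantity $|q|$ is unchanged when $z$ and $\zeta$ are exchanged or both conjugated. In bounding it from below we may thus assume $w\asymp\omega$. Then $|q\tilde q|\ge2s(\omega)h\gtrsim w^{2\alpha-2}(\pi-\omega)$, which gives $|q|\gtrsim w^{\alpha-1}$ unless $\omega$ is near $\pi$. For $\zeta=-1$ we have $\Re q\ge\frac12\int\frac{1-t}{1+t}\,d\mu$ on $\overline\DD$, so continuity covers the remaining case. With \eqref{Phireal}, this proves (ii) for real $\theta$ and $\omega$.

Let $\delta\ll\delta_0$. By Cauchy's estimate, replacing $\theta$ and $\omega$ by their real parts changes $q$ by $O(\delta w^{\alpha-1})$ and $\Phi$ by $O(\delta w^{\alpha-2}(w^\alpha+b))$. So (ii) holds for small $\delta$. Since $q$ does not vanish on the unit circle, its number of zeros in $\DD$ is independent of $\omega$. This number is zero for $\omega$ near $\pi$, which proves (iii). Part (iv) follows from the quotients defining $q$ and $h$, the bound $|a(z^{\pm1})|\lesssim|1-z|^\alpha$, and (ii).
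\end{proof}

We fix this $\delta$ and write $\cO=\cO_{\delta/2}$. The functions constructed below depend analytically on $\omega$ and continuously on $b$.

\begin{lemma}\label{WH}
For $\omega\in\cO$ there is a function $B$ such that $B^{\pm1}$ are bounded and analytic in $\DD\cup\cA_{3\delta}$. In $\cA_{3\delta}$ it satisfies, for an analytic function $E$,
\[
B\tilde B=\Phi,\qquad B/\tilde B=e^{iE},\qquad|E(z)|\lesssim\min\{|1+z|,\ (|1-z|/|\omega|)^\alpha\}.
\]
In particular $|B|^2\asymp|\Phi|$ there. If $\omega$ is real and $\omega^\alpha\le b$, then $E(1/\zeta)=\eta+O(\omega^\alpha/b)$ for some $\eta\in[0,\pi]$.
\end{lemma}
\begin{proof}
For $\varphi=\tilde\varphi$ analytic in $\cA_{4\delta}$ and $z=e^{i\vartheta}\in\cA_{3\delta}$, put
\[
\cT\varphi(z)=\frac{\sin\vartheta}\pi\int_0^\pi\frac{\varphi(e^{i\theta})-\varphi(z)}{\cos\theta-\cos\vartheta}\,d\theta .
\]
Write $u=|1-z|$ and $u'=|1-z'|$. We claim that
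\begin{equation}\label{T}
|\varphi(z')-\varphi(z)|\le K\Big(\frac u{u'}+\frac{u'}u\Big)^\alpha\ \text{ for all }z'\in\cA_{4\delta}
\quad\Longrightarrow\quad|\cT\varphi(z)|\lesssim K|1+z| .
\end{equation}
Indeed, $\varphi$ is an analytic function of $x$ on a disc of radius $\asymp u^2$ around $x(z)$. On the disc of half that radius we use Cauchy's estimate. Outside it, $|\cos\theta-\cos\vartheta|\asymp(\theta+u)^2$. So the integrand is $\lesssim K(u/\theta+\theta/u)^\alpha(\theta+u)^{-2}$. Its integral is $\lesssim K/u$ because $\alpha<1$, and $|\sin\vartheta|\asymp u|1+z|$. This proves \eqref{T}.

Take $\varphi=\log\Phi$ and $E=\cT\varphi$. Lemma~\ref{symb} gives $|\varphi(z')-\varphi(z)|\lesssim1+|\log(u/u')|$ and $|\varphi(z')-\varphi(1)|\lesssim(u'/|\omega|)^\alpha$. Thus \eqref{T} applies both with $K\lesssim1$ and with $K\lesssim(u/|\omega|)^\alpha$, which bounds $E$. For $z\in\DD$ define
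\[
2\log B(z)=\frac1\pi\int_0^\pi\frac{1-z^2}{1-2z\cos\theta+z^2}\,\varphi(e^{i\theta})\,d\theta .
\]
The kernel has mean one and equals $i\sin\vartheta/(\cos\theta-\cos\vartheta)$. Hence $2\log B=\varphi+iE$ in $\DD\cap\cA_{3\delta}$, and this formula continues $B$ to $\cA_{3\delta}$. The identities follow from $\tilde E=-E$. The function $\log B$ lies in $H^2$ and has bounded boundary values, so it is bounded.

Finally let $\omega$ be real with $\omega^\alpha\le b$. Then $e^{-\nu}\asymp1$, so \eqref{Delta} and Lemma~\ref{symb}(ii) give $|\log(i\Phi/(2be^{-\nu}h))|\lesssim w^\alpha/b$. By \eqref{T}, $E(1/\zeta)=\eta+O(\omega^\alpha/b)$ with $\eta=\cT(\log h)(e^{i\omega})$. The value $\cT\varphi(e^{i\omega})$ is nonnegative whenever $\varphi(e^{i\theta})$ decreases on $(0,\pi)$. Since $h$ decreases and $xh$ increases,
\[
0\le\eta\le\cT(-\log x)(e^{i\omega})=\pi-\omega .
\]
The last value is read off from the factor $1/(1-z)$ of $1/x$.
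\end{proof}

The lowest modes will be compared with those of a symmetric matrix. Write $L=C+S$ with $C$ symmetric and $S$ skew-symmetric. Their symbols are $c$ and $-is$, and $JC=CJ$, $JS=-SJ$. Put $c_j=c(j\pi/N)$. The next lemma is a discrete relative of the comparison between restricted and spectral fractional Laplacians in \cite{MN}.

\begin{lemma}\label{sandwich}
The matrix $C$ has an orthonormal eigenbasis $\phi_1,\dots,\phi_n$ with $J\phi_j=(-1)^{j+1}\phi_j$ and eigenvalues $\varsigma_j\in[c_{j-1},c_j]$.
\end{lemma}
\begin{proof}
Let $X_{\rm D}=\mathrm{tridiag}(-1,2,-1)$, and let $X_{\rm N}$ be the same matrix with first and last diagonal entries $1$. The Toeplitz matrix with symbol $((1-t)^2+tx)^{-1}$ is $H_t=(t^{|j-k|}/(1-t^2))$. Its inverse is tridiagonal, with diagonal $(1,1+t^2,\dots,1+t^2,1)$ and off-diagonal entries $-t$. Therefore
\[
(1-t)^2+tX_{\rm N}\le H_t^{-1}\le(1-t)^2+tX_{\rm D}.
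\]
Invert these inequalities and use $\frac{tx}{(1-t)^2+tx}=1-\frac{(1-t)^2}{(1-t)^2+tx}$ in \eqref{cs}. Regarding $c$ as a function of $x$, we get $c(X_{\rm N})\le C\le c(X_{\rm D})$. The $j$th eigenvectors of $X_{\rm N}$ and $X_{\rm D}$ have frequencies $(j-1)\pi/n\ge(j-1)\pi/N$ and $j\pi/N$, and both have parity $(-1)^{j+1}$. Apply the min--max principle in each eigenspace of $J$.
\end{proof}

\begin{lemma}\label{relbound}
For $v\in\mathbb C^n$ we have $|\langle Sv,v\rangle|\lesssim\langle Cv,v\rangle$ and $\|Sv\|\lesssim\|Cv\|+N^{-\alpha}\|v\|$.
\end{lemma}
\begin{proof}
Extend $v$ by zero outside $\{1,\dots,n\}$, and let $\mathcal C$ be the convolution on $\ell^2(\mathbb Z)$ with symbol $c$. Since $|s|\lesssim c$, the first bound holds and $\|Sv\|\lesssim\|\mathcal Cv\|$.

Write $c=|c_+|^2$ with $c_+$ outer. Then $1/c_+\in H^2$. Let $\mathbb P$ be the Riesz projection, $V$ a polynomial and $y=\mathbb P(cV)$. Then $c_+V=\mathbb P(y/\overline{c_+})$. The projection $\mathbb P$ is bounded on $L^2((-\pi,\pi),|\theta|^\alpha d\theta)$ for $|\alpha|<1$ \cite{HMW}. Hence $\|cV\|_{L^2}\lesssim\|y\|_{L^2}$. In other words, $\|\mathcal Cv'\|\lesssim\|1_{k\ge1}\mathcal Cv'\|$ for every $v'$ with finite support in $k\ge1$.

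Let $\chi$ equal $1$ for $k\le1$ and $0$ for $k\ge N$, and be linear in between. By \eqref{symbol}, $|a_k|\lesssim k^{-1-\alpha}$, so
\[
\|\mathcal C\chi-\chi\mathcal C\|\le\sum_{k\ge1}|a_k|\min(1,k/n)\lesssim N^{-\alpha}.
\]
As $1_{k\ge1}\chi\mathcal Cv=\chi Cv$, we obtain $\|\mathcal C\chi v\|\lesssim\|Cv\|+N^{-\alpha}\|v\|$. The same argument on the half-line $k\le n$ bounds $\mathcal C(1-\chi)v$.
\end{proof}

\section{Eigenpairs of the time matrix}\label{eig}
We begin with an exact characteristic equation. Its estimates are uniform in $b>0$.

\begin{lemma}\label{char}
There is a constant $K_0$, and for $\eps=\pm1$ an analytic function $\xi=\xi_\eps$ on $\{\omega\in\cO:N|\omega|>K_0\}$, with the following properties. First,
\begin{equation}\label{xi}
|\xi|\lesssim|\pi-\omega|,\qquad|\xi-E(1/\zeta)|\lesssim(N|\omega|)^{-\alpha}.
\end{equation}
Second, $\lambda(\omega)$ is an eigenvalue of $M_\eps$ if and only if
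\begin{equation}\label{phase}
N\omega+\xi(\omega)+i\nu(\omega)=j\pi\quad\text{for an integer $j$ with }(-1)^{j+1}=\eps .
\end{equation}
In that case the eigenspace is spanned by one vector $v$, with
\begin{equation}\label{vec}
v_k=\sin(k\omega+\xi/2)+O\Big(\frac1{1+k|\omega|}+\frac1{1+(N-k)|\omega|}\Big),\qquad1\le k\le n .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: generating functions.} Put $V(z)=\sum_kv_kz^{k-1}$ and $V^\sharp=z^{n-1}\tilde V$. The equation $M_\eps v=\lambda v$ holds if and only if
\begin{equation}\label{gen}
(a-\lambda)V+i\eps bV^\sharp=i\eps b^{-1}z^nBg
\end{equation}
for some $g$ bounded and analytic in $\DD\cup\cA_\delta$. Replacing $z$ by $1/z$ gives
\[
(\tilde a-\lambda)V^\sharp+i\eps bV=i\eps b^{-1}z^{-1}\tilde B\tilde g .
\]
These two equations have determinant $\Delta=-z^{-1}DB\tilde B$, where $D=(z-\zeta)(z-1/\zeta)$. By Cramer's rule, \eqref{gen} is equivalent to
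\begin{equation}\label{V}
V=\frac F{DB},\qquad F:=z^N\psi g-\tilde g,\qquad\psi:=\frac{(\tilde a-\lambda)B}{i\eps b\tilde B}.
\end{equation}
Thus an eigenvector yields $g\ne0$ such that $F\in H^\infty(\DD)$ and $F(\zeta^{\pm1})=0$. Conversely, for such a $g$ the function $V$ in \eqref{V} is in $H^\infty$, and \eqref{gen} shows that $V^\sharp\in H^\infty$. So $V$ is a nonzero polynomial of degree less than $n$, and its coefficients form an eigenvector.

\emph{Step 2: the condition $F\in H^\infty$.} The function $\psi$ is large when $b$ is small. However, $\tilde a-\lambda=(\zeta-1/z)\tilde q-ibe^{-\nu}$, and $\tilde q$ can be eliminated by \eqref{Delta}. With $l=1-1/(\zeta z)$ this gives
\begin{equation}\label{split}
\psi=\psi_0+\psi_1,\qquad\psi_0=\frac{lB^2}{i\eps bq},\qquad\psi_1=\eps e^{-\nu}e^{iE}\Big(\frac{2lh}q-1\Big).
\end{equation}
By Lemma~\ref{symb}(iii), $z\psi_0\in H^\infty$. Since $|l|\lesssim w$, Lemmas~\ref{symb} and \ref{WH} give
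\[
|\psi_1(z)|\lesssim1,\qquad|\psi_1(z)-\psi_1(1)|\lesssim(|1-z|/|\omega|)^\alpha\qquad(z\in\cA_{3\delta}).
\]
Neither $\psi_0$ nor the constant $\psi_1(1)$ contributes to the negative Fourier coefficients of $F$. After a deformation of the unit circle, the vanishing of these coefficients is equivalent to
\begin{equation}\label{hankel}
g(z)=g(0)+\frac z{2\pi i}\int_{\Gamma_{2\delta}}\frac{y^N(\psi_1(y)-\psi_1(1))\,g(y)}{1-zy}\,dy .
\end{equation}
For $y\in\Gamma_{2\delta}$ and $z$ in the closure of $\DD\cup\cA_\delta$, we have $|1-zy|\gtrsim|1-y|$ and $|y|\le e^{-\delta'|1-y|}$ with a fixed $\delta'>0$. The integral operator therefore has norm
\[
\lesssim\int_0^\infty e^{-\delta'Nu}(u/|\omega|)^\alpha\,\frac{du}u\lesssim(N|\omega|)^{-\alpha}
\]
for the supremum norm on that closure. If $K_0$ is large, the solutions of \eqref{hankel} are exactly the multiples of one function $g=1+O((N|\omega|)^{-\alpha})$.

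\emph{Step 3: the conditions at $\zeta^{\pm1}$.} For this $g$ define
\[
\xi=E(1/\zeta)-i\log\big(g(1/\zeta)/g(\zeta)\big).
\]
Then \eqref{xi} follows from Lemma~\ref{WH} and Cauchy's estimate for $g$ near $-1$. By \eqref{lam}, $\psi(\zeta)\psi(1/\zeta)=1$, so the conditions $F(\zeta)=0$ and $F(1/\zeta)=0$ are equivalent. Also by \eqref{lam},
\[
F(1/\zeta)=-g(\zeta)\big(1+\eps e^{i(N\omega+\xi+i\nu)}\big).
\]
This proves the criterion \eqref{phase} and shows that the eigenspace is one-dimensional.

\emph{Step 4: the eigenvector.} Insert \eqref{V} and \eqref{split} into $v_k=\frac1{2\pi i}\int_{\Gamma_\delta}z^{-k}V\,dz$. The term with $\psi_0$ integrates to zero, since $k<N$ and $\zeta^{\pm1}$ lie outside $\Gamma_\delta$. Move the term with $\tilde g$ to the outer boundary of $\cA_\delta$. The residues at $\zeta^{\pm1}$ contribute
\[
\frac{g(\zeta)\,(e^{i(k\omega+\xi)}-e^{-ik\omega})}{(\zeta-1/\zeta)B(1/\zeta)}=\Xi\sin(k\omega+\xi/2),\qquad|\Xi|^{-1}\asymp|\sin\omega|\,|B(1/\zeta)| .
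\]
On $\partial\cA_\delta$ we have $|D|\asymp w^2$ and $|B(1/\zeta)/B(z)|\lesssim(w/|\omega|)^{1-\alpha/2}$. After division by $\Xi$, the two remaining integrals are therefore bounded by a constant times
\[
\int_0^\infty\frac{|\omega|^{\alpha/2}e^{-\delta''mu}}{(u+|\omega|)^{1+\alpha/2}}\,du\lesssim\frac1{1+m|\omega|},
\]
with $m=N-k$ and $m=k$ respectively, and a fixed $\delta''>0$. This proves \eqref{vec}.
\end{proof}

For $1\le j\le n$ let $d_j=\min(j,N-j)\pi/N$. Let $\cB_j$ be the closed disc with centre $j\pi/N$ and radius $\delta d_j/8$. The concentric disc of twice that radius lies in $\cO$.

\begin{lemma}\label{high}
Let $\beta_0>0$, and let $j_0$ be sufficiently large in terms of $\beta_0$. For $\beta\ge\beta_0$ and $j_0\le j\le n$, equation \eqref{phase} has exactly one solution $\omega_j\in\cB_j$, and it is continuous in $\beta$. Put $\gamma_j=\gamma(\omega_j)$, and put $\lambda_j=\lambda(\omega_j)$ for odd $j$ and $\lambda_j=\overline{\lambda(\omega_j)}$ for even $j$.
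\begin{enumerate}
\item[(i)] The $\lambda_j$ are eigenvalues of $M$, with $\Re\lambda_j\asymp(j/N)^\alpha$ and
\[
N^\alpha|\lambda_j-\lambda_{j'}|\gtrsim\min\{\beta,(j+j')^{\alpha-2}\}\qquad(j\ne j').
\]
\item[(ii)] There is a matrix $U$ of corresponding eigenvectors such that $\|U\|\lesssim1$, and $G=U^TJU$ is diagonal with $|G_{jj}|\asymp1/\gamma_j$.
\end{enumerate}
The implied constants do not depend on $\beta_0$ or $j_0$.
\end{lemma}
\begin{proof}
Put $\Theta=\xi+i\nu$. By Lemma~\ref{symb}(i) and \eqref{xi},
\begin{equation}\label{Theta}
|\Theta(\omega)|\lesssim|\pi-\omega|\,(1+|\omega|^\alpha/b).
\end{equation}
On the doubled disc this gives $|\Theta|\lesssim\epsilon_jNd_j$, where $\epsilon_j=j^{-1}+j^{\alpha-1}/\beta$. Hence $|\Theta'|\lesssim\epsilon_jN$ on the disc of $3/2$ times the radius of $\cB_j$. For large $j_0$, the map $\omega\mapsto(j\pi-\Theta(\omega))/N$ is thus a contraction of $\cB_j$. Its fixed point satisfies
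\begin{equation}\label{omj}
N\omega_j=j\pi-i\log\gamma_j+O(1).
\end{equation}

(i) Only the separation needs proof. For opposite parities it follows from $|\Im\lambda_j|\ge b$. For equal parities, the bound on $\Theta'$ and \eqref{phase} give $|\omega_j-\omega_{j'}|\gtrsim1/N$, and so $|\cos\omega_j-\cos\omega_{j'}|\gtrsim N^{-2}$. Use \eqref{Delta} with $\omega=\omega_j$ and $z=e^{i\omega_{j'}}$. There
\[
\Delta=\big(\lambda(\omega_{j'})-\lambda(\omega_j)\big)\big(c(\omega_{j'})-ir(\omega_{j'})-\lambda(\omega_j)\big),
\]
and the second factor is $O(w^\alpha+b)$. Lemma~\ref{symb}(ii) gives $|\lambda_j-\lambda_{j'}|\gtrsim N^{-2}w^{\alpha-2}$, with $w\asymp(j+j')/N$.

(ii) As column $j$ take the vector \eqref{vec} divided by $\gamma_j\sqrt N$, and conjugate it if $j$ is even. The matrix $G$ is diagonal by \eqref{elem} and (i). At $\omega=\omega_j$, equation \eqref{phase} gives
\[
2\sum_{k=1}^n\sin(k\omega+\xi/2)\sin((N-k)\omega+\xi/2)=\frac{\sin n\omega}{\sin\omega}-(-1)^jn\cosh\nu .
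\]
Here $|\cosh\nu|\asymp\gamma_j$, and
\[
|\sin n\omega|=|\sin(i\nu+\xi+\omega)|\lesssim|s(\omega)|/b+\gamma_j|\pi-\omega| .
\]
So the quotient is $O(\epsilon_jN\gamma_j)$. The sines in \eqref{vec} are $O(\gamma_j)$ by \eqref{omj}, so the remainders contribute $O(N\gamma_jj^{-1}\log j)$ to $v^TJv$. For large $j_0$ we get $|v^TJv|\asymp N\gamma_j$, that is, $|G_{jj}|\asymp1/\gamma_j$.

To bound $\|U\|$ we treat odd and even columns separately, so that conjugation plays no role. Let $\zeta_j=e^{-i\omega_j}$. By \eqref{omj}, $\gamma_j^{-1}\sin(k\omega_j+\xi/2)$ is a combination of $\zeta_j^k$ and $\zeta_j^{N-k}$ with bounded coefficients independent of $k$. For this part it suffices to show that
\[
\sum_j|p(\zeta_j)|^2\lesssim N\sum_k|p_k|^2\qquad\text{for every }p(z)=\sum_{k=1}^np_kz^k .
\]
Choose $\rho=1+O(1/N)$ with $1-|\zeta_j|/\rho\gtrsim1/N$ for all $j$. By \eqref{omj}, $\zeta_j/\rho$ lies in a nontangential region of fixed aperture at each point of the arc $\{e^{-i\theta}:(j-1)\pi/N<\theta<j\pi/N\}$. These arcs are disjoint. The nontangential maximal operator is bounded from $H^2$ to $L^2$ \cite{Gar}, and applying it to $p(\rho z)$ gives the inequality.

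The remainders are dominated entrywise by the matrix $N^{-1/2}(1+jk/N)^{-1}$ and its row reversal. That matrix has norm at most $\pi$ by the Schur test, since
\[
\sum_{k\ge1}N^{-1/2}(1+jk/N)^{-1}k^{-1/2}\le\pi j^{-1/2}.\qedhere
\]
\end{proof}

The space $\cN=\ker(U^TJ)$ is complementary to the range of $U$, and it is invariant under $M$ by \eqref{elem}. Its dimension is $\min(n,j_0-1)$; for $n<j_0$ we set $\cN=\mathbb C^n$. The next two lemmas describe the spectrum on $\cN$.

\begin{lemma}\label{low}
For every sufficiently large $j_0$ there is $\beta_*(j_0)\ge1$ such that the following holds for $\beta\ge\beta_*(j_0)$ and all $n\ge2$. Every eigenvalue of $M|_\cN$ is a simple eigenvalue of $M$, and its spectral projection has norm at most $2$. It has modulus $b+O(N^{-\alpha})$ and distance $\gtrsim N^{-\alpha}$ from the rest of $\spec M$. These constants depend on $j_0$.
\end{lemma}
\begin{proof}
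Let $\Pi=(I+\eps J)/2$, $\Pi'=I-\Pi$ and
\[
H=M_\eps-ib+N^{-\alpha}=C+N^{-\alpha}+S-2ib\Pi' .
\]
Suppose $Hv=y$ with $y=\Pi'y$. The real part of $\langle Hv,v\rangle$ gives $\langle Cv,v\rangle+N^{-\alpha}\|v\|^2\le\|y\|\|\Pi'v\|$. The imaginary part and Lemma~\ref{relbound} then give $b\|\Pi'v\|\lesssim\|y\|$. Hence $\|N^{-\alpha}H^{-1}\Pi'\|\lesssim\beta^{-1/2}$.

For arbitrary $y$ put $v=(C+N^{-\alpha})^{-1}\Pi y$. Then $H^{-1}y-v=H^{-1}\Pi'(y-Sv)$, and $\|Sv\|\lesssim\|y\|$ by Lemma~\ref{relbound}. Thus
\[
\|N^{-\alpha}H^{-1}-(I+N^\alpha C)^{-1}\Pi\|\lesssim\beta^{-1/2}.
\]
The second matrix is Hermitian. Let $k\le\min(n,j_0-1)$ with $(-1)^{k+1}=\eps$. By Lemma~\ref{sandwich} and the bound $c_{k+1}-c_k\gtrsim(k+1)^{\alpha-2}N^{-\alpha}$, its eigenvalue $(1+N^\alpha\varsigma_k)^{-1}$ is simple, with a gap bounded below in terms of $j_0$. For large $\beta$, therefore, $M_\eps$ has a simple eigenvalue
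\[
\lambda'_k=ib+\varsigma_k+O_{j_0}(\beta^{-1/2}N^{-\alpha})
\]
with the stated projection bound and separation.

It remains to show that $\lambda'_k\ne\lambda(\omega_j)$ for all $j\ge j_0$ of the same parity. Then these eigenvalues, conjugated for even $k$, belong to $M|_\cN$, and they exhaust its spectrum by a dimension count.

Since $\Re\lambda(\omega_j)\gtrsim(j/N)^\alpha$, only indices $j\le j_1$ matter, where $j_1$ depends on $j_0$ alone. Let $\beta\ge(\pi j_1)^\alpha$. Then $|\Theta|\lesssim1$ on $\cB_j$, so $\Theta(\omega_j)-\Theta(j\pi/N)=O(\epsilon_j)$. By \eqref{xi} and the last part of Lemma~\ref{WH},
\[
N\omega_j=j\pi-\eta+O(j^{-\alpha}+j^\alpha/\beta),\qquad0\le\eta\le\pi .
\]
The estimate for $h$ gives $c_{j-1}-c_{j-2}\asymp(j/N)^{\alpha-2}d_j/N$. It also gives
\[
\Re c(\omega_j)\ge c_{j-1}-O(j^{-\alpha}+j^\alpha/\beta)\,(c_{j-1}-c_{j-2}).
\]
Moreover $|\Im r|\le|r-b|\lesssim j^{2\alpha}\beta^{-1}N^{-\alpha}$. Choose first $j_0$ and then $\beta$ large. We obtain $\Re\lambda(\omega_j)\ge\frac12(c_{j-1}+c_{j-2})$. On the other hand $k\le j-2$, so $\varsigma_k\le c_{j-2}$. Thus $\Re\lambda'_k<\Re\lambda(\omega_j)$ for large $\beta$.
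\end{proof}

\begin{lemma}\label{confine}
Let $\beta_0>0$, let $j_0$ be admissible in Lemmas~\ref{high} and \ref{low}, and let $\beta_1>\max(\beta_0,\beta_*(j_0))$. There are $R$ and $n_0$ such that, for $n\ge n_0$ and $\beta\in[\beta_0,\beta_1]$, every eigenvalue of $M|_\cN$ satisfies $|\lambda|<RN^{-\alpha}$.
\end{lemma}
\begin{proof}
At $\beta=\beta_1$ the claim holds for large $R$ by Lemma~\ref{low}. The spectrum of $M|_\cN$ is continuous in $\beta$, because $\spec M$ and the $\lambda_j$ are. So it suffices to exclude an eigenvalue with $|\lambda|=RN^{-\alpha}$. After a possible conjugation, $\lambda$ is an eigenvalue of $M_\eps$ with $0<\arg\lambda<\pi/2$. We take first $R$ and then $n_0$ large. By \eqref{symbol}, $a$ has no zero in $\mathbb C\setminus[1,\infty)$, and
\begin{equation}\label{asym}
a(z)\sim(1-z)^\alpha\qquad\text{as }z\to1,\quad|\arg(1-z)|\le3\pi/4 .
\end{equation}

Suppose first that $|\arg\lambda-\alpha\pi/2|\le\alpha\delta/8$. We have $\lambda(\omega)=(i\omega)^\alpha(1+o(1))+O(b)$ for small $\omega$, and $b\le\beta_1|\lambda|/R$. Rouch\'e's theorem gives $\omega\in\cO$ near $-i\lambda^{1/\alpha}$ with $\lambda=\lambda(\omega)$. By Lemma~\ref{char}, \eqref{phase} holds for some $j$. Here $N|\omega|\asymp R^{1/\alpha}$, whereas $|\Theta(\omega)|\lesssim1+R/\beta_0$ by \eqref{Theta}. Hence $j_0\le j\le N/2$ and $\omega\in\cB_j$, so $\omega=\omega_j$. The eigenspace of $M$ is then spanned by a column of $U$. That column is not in $\cN$, a contradiction.

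In the remaining case, \eqref{asym} gives $|a-\lambda|\gtrsim|\lambda|$ on the unit circle. The Toeplitz matrix $H$ formed from the Fourier coefficients of $1/(a-\lambda)$ thus satisfies $b\|H\|\lesssim\beta_1/R$. If $\arg\lambda>\alpha\pi/2$, then $a-\lambda$ has no zero in $\DD$. So $(L-\lambda)^{-1}=H$, and $M_\eps-\lambda$ is invertible.

If $\arg\lambda<\alpha\pi/2$, then $a-\lambda$ has exactly one zero $z_0\in\DD$. It is simple, and $1-|z_0|\asymp|1-z_0|\asymp R^{1/\alpha}/N$. Let $\mathbf z=(1,z_0,\dots,z_0^{n-1})^T$. Comparing Taylor and Fourier coefficients by the residue theorem gives
\[
(L-\lambda)^{-1}=H-\frac{z_0^{-n}}{a'(z_0)}\,J\mathbf z\mathbf z^T .
\]
So $M_\eps-\lambda$ is singular only if
\[
\frac{i\eps bz_0^{-n}}{a'(z_0)}\,\mathbf z^T(I+i\eps bJH)^{-1}\mathbf z=1 .
\]
But $|\mathbf z^T\mathbf z|\asymp\|\mathbf z\|^2\asymp|1-z_0|^{-1}$ and $|a'(z_0)|\lesssim|\lambda|/|1-z_0|$. The left side therefore has modulus $\gtrsim\beta_0R^{-1}\exp(\delta'R^{1/\alpha})$ for a fixed $\delta'>0$. This exceeds $1$ for large $R$.
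\end{proof}

\section{Conditioning of the Time Diagonalization}\label{condsec}
In all results of this section, $0<\alpha<1$, the mesh is uniform, and the scheme satisfies \eqref{symbol}. The first theorem has no exceptional parameter values.

\begin{theorem}\label{block}
For every $\beta_0>0$ there is an integer $m$ with the following property. If $T^\alpha/\sqrt\sigma\ge\beta_0$ and $n\ge2$, then $M=P(\Lambda\oplus M_0)P^{-1}$, where $\Lambda$ is diagonal, $M_0$ is triangular of order at most $m$, and
\[
\cond(P)\lesssim1+\sqrt\sigma\,\tau^{-\alpha}.
\]
In particular, at most $m$ of the $n$ elliptic problems have to be solved in sequence.
\end{theorem}
\begin{proof}
Take $j_0$ from Lemma~\ref{high} and $m=j_0-1$. Let the columns of $U_0$ be an orthonormal Schur basis for $M|_\cN$, and put $U^+=G^{-1}U^TJ$. Then
\[
P=[\,U\ \ U_0\,],\qquad P^{-1}=\begin{bmatrix}U^+\\ U_0^*(I-UU^+)\end{bmatrix}.
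\]
Lemma~\ref{high} gives $\|P\|\lesssim1$ and $\|U^+\|\lesssim\max_j\gamma_j\lesssim1+1/b$.
\end{proof}

\begin{theorem}[Sharp condition number]\label{main}
There are a constant $\beta_*$ and a countable set $\mathcal E\subset(0,\beta_*)$, both depending only on $\alpha$ and the scheme, with the following property. If $\beta=T^\alpha/\sqrt\sigma\notin\mathcal E$, then $M$ has $n$ distinct eigenvalues for every $n\ge2$, and
\begin{equation}\label{sharp}
K^{-1}\Big(1+\frac{\sqrt\sigma}{\tau^\alpha}\Big)\le\min_P\cond(P)\le K\Big(1+\frac{\sqrt\sigma}{\tau^\alpha}\Big),
\end{equation}
where $P$ ranges over the eigenvector matrices of $M$. For $\beta\ge\beta_*$, the constant $K$ depends only on $\alpha$ and the scheme. For $\beta<\beta_*$ it may also depend on $\beta$. It never depends on $n$.
\end{theorem}
\begin{proof}
\emph{Step 1: the upper bound for large $\beta$.} Fix $j_0$ admissible in Lemma~\ref{high} for $\beta_0=1$ and in Lemma~\ref{low}, and let $\beta_*=\beta_*(j_0)$. For $\beta\ge\beta_*$ these lemmas show that all eigenvalues are distinct. Let $P_0$ be a matrix of unit eigenvectors of $M_0$. The norms of the rows of $P_0^{-1}$ are those of the spectral projections of $M_0$, which are at most $2$. So $\|P_0\|\le\sqrt{j_0}$ and $\|P_0^{-1}\|\le2\sqrt{j_0}$. Multiplying the matrix of Theorem~\ref{block} by $I\oplus P_0$ gives the upper bound.

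\emph{Step 2: the limit operator.} Identify $\mathbb C^n$ with the step functions on $n$ equal cells of $(0,1)$, and extend inverse matrices by zero to the orthogonal complement in $L^2(0,1)$. The matrix $J$ is the restriction of the reflection $v(t)\mapsto v(1-t)$, which we also call $J$.

By \eqref{asym} and the transfer theorem of singularity analysis \cite{FO}, the $k$th Taylor coefficient of $1/a$ is asymptotic to $k^{\alpha-1}/\Gamma(\alpha)$. So the kernel of $I_n=N^{-\alpha}L^{-1}$ converges to $(t-t')_+^{\alpha-1}/\Gamma(\alpha)$, uniformly for $|t-t'|\ge\epsilon$. By the Schur test, the part with $|t-t'|<\epsilon$ has norm $O((\epsilon+1/n)^\alpha)$. Hence $I_n$ converges in norm to the Riemann--Liouville integral $I^\alpha$. The operators $I_nJ$ and $I^\alpha J$ are self-adjoint. For real $\beta$ it follows that
\begin{equation}\label{limit}
(N^\alpha M)^{-1}=(I+i\beta I_nJ)^{-1}I_n\ \longrightarrow\ \cK(\beta):=(I+i\beta I^\alpha J)^{-1}I^\alpha
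\end{equation}
in norm. The operator $\cK(\beta)$ is compact, and analytic in $\beta$ near the positive axis. Norm convergence implies convergence of the nonzero eigenvalues, with algebraic multiplicity, and of their Riesz projections \cite{Kato}.

\emph{Step 3: the upper bound for the other $\beta$.} Take $\beta_0$, $j_0$, $\beta_1$ and $R$ as in Lemma~\ref{confine}, with $\beta_1\ge\beta_*$. Let $\mathcal Z$ be the set of $\beta\in[\beta_0,\beta_1]$ for which $\cK(\beta)$ has a multiple nonzero eigenvalue.

By Lemma~\ref{confine}, a nonzero eigenvalue of modulus below $1/R$ can only be approximated by the numbers $(N^\alpha\lambda_j)^{-1}$. By Lemma~\ref{high}(i), the relevant indices $j$ are bounded and these numbers stay separated. So such an eigenvalue is simple. Near any given $\beta$, choose a circle around $0$ of radius below $1/R$ that avoids the spectrum. The discriminant of the finitely many eigenvalues outside it is analytic in $\beta$, and $\mathcal Z$ is locally its zero set. Hence $\mathcal Z$ is finite or equal to $[\beta_0,\beta_1]$. The separation estimates in Lemmas~\ref{high} and \ref{low} give $\beta_1\notin\mathcal Z$, so $\mathcal Z$ is finite.

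For each $n$, the discriminant of the characteristic polynomial of $M$ is a polynomial in $\beta$, and it is nonzero by Step 1. Let $\mathcal E$ consist of the points of $(0,\beta_*)$ that are zeros of one of these polynomials or lie in one of the sets $\mathcal Z$ for $\beta_0=\frac12,\frac13,\dots$. This set is countable.

Fix $\beta\in(0,\beta_*)\setminus\mathcal E$. Then $M$ has distinct eigenvalues for every $n$. By Lemma~\ref{confine} and \eqref{limit}, for large $n$ each spectral projection of $M$ belonging to $\cN$ is close to that of one of finitely many simple eigenvalues of $\cK(\beta)$. These projections are therefore bounded uniformly in $n$, and we conclude as in Step 1.

\emph{Step 4: the lower bound.} With the same dependence of constants as for $K$, we claim that
\begin{equation}\label{gap}
\dist(a_0,\spec M)\gtrsim1 .
\end{equation}
By \eqref{elem} this needs proof only for small $b$, and then $N$ is large. By Lemma~\ref{low} or Lemma~\ref{confine}, the eigenvalues on $\cN$ are $O(b)$, while $a_0>0$. For the others, $\lambda(\omega_j)=a(\zeta_j)+O(b)$ with $1\lesssim|\zeta_j|\le1+O(1/N)$. For $|\zeta|\le1$ we have
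\[
|a(\zeta)-a_0|=|\zeta|\,\Big|\int\frac{(1-t)\,d\mu}{1-t\zeta}\Big|\ge\frac{|\zeta|}2\int(1-t)\,d\mu .
\]
Uniform continuity of $a$ on $\DD\cup\cA_\delta$ now gives \eqref{gap}.

The last coordinate vector lies in the kernel of $L-a_0$, so $\|(M-a_0)^{-1}\|\ge1/b$. Every eigenvector matrix $P$ therefore satisfies
\[
\cond(P)\ge\|(M-a_0)^{-1}\|\,\dist(a_0,\spec M)\gtrsim1/b .
\]
Together with $\cond(P)\ge1$, this proves \eqref{sharp}.
\end{proof}

The mesh-independent estimates also give information about the continuous problem, rescaled to $T=1$.

\begin{theorem}\label{complete}
For every $0<\alpha<1$ and $\beta>0$, the root vectors of the operator $v\mapsto{}_0D_t^\alpha v+i\beta v(1-\cdot)$, with domain $I^\alpha L^2(0,1)$, span a dense subspace of $L^2(0,1)$.
\end{theorem}
\begin{proof}
The inverse of this operator is $\cK=\cK(\beta)$. Apply Lemma~\ref{confine} on an interval containing $\beta$. Let $\rho>R$ be such that $\cK$ has no eigenvalue of modulus $1/\rho$. Let $\Pi_\rho$ and $\Pi_{\rho,n}$ be the Riesz projections of $\cK$ and $(N^\alpha M)^{-1}$ for the eigenvalues of modulus above $1/\rho$. Since $\gamma_j\lesssim|\lambda_j|/b$, Lemma~\ref{high}(ii) gives, for large $n$,
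\[
\|(N^\alpha M)^{-2}(I-\Pi_{\rho,n})\|\lesssim\max_{N^\alpha|\lambda_j|>\rho}\frac{\gamma_j}{|N^\alpha\lambda_j|^2}\lesssim\frac1{\beta\rho}.
\]
By \eqref{limit}, $\|\cK^2-\Pi_\rho\cK^2\|\lesssim(\beta\rho)^{-1}$. Letting $\rho\to\infty$ shows that the closed span of the root vectors contains the range of $\cK^2$. That range is dense because $\cK$ is bounded and has dense range.
\end{proof}

\begin{remark}
The backward Euler case $\alpha=1$ is outside \eqref{symbol}, but its diagonalizability is elementary, in the spirit of \cite{LWWZ}. Let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials. Substitution shows that each root $y$ of $\mathsf U_n(y)=i/b$ gives the eigenvector $(\mathsf U_{k-1}(y))_{k=1}^n$ with eigenvalue $1-y-ib\mathsf T_N(y)$. The $n$ roots are distinct because all critical values of $\mathsf U_n$ are real. So these vectors form a basis for every $\sigma>0$.
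\end{remark}

\section{Convergence of Dirichlet-Neumann and Neumann-Neumann Waveform Relaxation}\label{wr}
The matrix of \cite{SM} also contains the unknowns $y^N$ and $p^0$. With the adjoint scaled by $\sigma^{-1/2}$, it is
\[
\mathbb L=\tau^{-\alpha}\begin{bmatrix}L_N&b\bar J\\-b\bar J&L_N\end{bmatrix},\qquad\bar J=J\oplus0,
\]
where $L_N$ is the Toeplitz matrix $(a_{j-k})$ of order $N$.

Consider DNWR or NNWR with equal relaxation parameters for state and adjoint, on any decomposition for which the subproblems are well posed. Let $\mathcal G(\lambda)$ be the error operator of the corresponding stationary method for $\lambda+A$, acting boundedly on a Hilbert space $\mathcal H$ of interface data. Let $\mathbb G$ be the error operator of the waveform relaxation method on $\mathbb C^{2N}\otimes\mathcal H$.

\begin{theorem}\label{wrthm}
Under the hypotheses of Theorem~\ref{main}, $\mathbb L$ is diagonalizable and its eigenvector matrices satisfy \eqref{sharp}, with a possibly larger $K$ having the same dependence. For every $k\ge1$,
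\[
\max_{\lambda\in\spec\mathbb L}\|\mathcal G(\lambda)^k\|\le\|\mathbb G^k\|\le K\Big(1+\frac{\sqrt\sigma}{\tau^\alpha}\Big)\max_{\lambda\in\spec\mathbb L}\|\mathcal G(\lambda)^k\| .
\]
\end{theorem}
\begin{proof}
We use the two similarity transformations of \cite{SM}. In the scaled variables, $\tau^\alpha\mathbb L$ is unitarily similar to $\hat M\oplus\overline{\hat M}$, where
\[
\hat M=L_N+ib\bar J=\begin{bmatrix}M&0\\ \mathbf a^T&a_0\end{bmatrix},\qquad\mathbf a=(a_n,\dots,a_1)^T,\qquad\|\mathbf a\|\lesssim1 .
\]
Let $M=P\Lambda P^{-1}$ with $\cond(P)$ minimal and $\|P\|=1$. An eigenvector matrix of $\hat M$ and its inverse are
\[
\hat P=\begin{bmatrix}P&0\\ \mathbf a^TP(\Lambda-a_0)^{-1}&1\end{bmatrix},\qquad
\hat P^{-1}=\begin{bmatrix}P^{-1}&0\\-\mathbf a^T(M-a_0)^{-1}&1\end{bmatrix}.
\]
By \eqref{gap}, \eqref{elem} and \eqref{sharp}, $\|\hat P\|\lesssim1$ and $\|\hat P^{-1}\|\lesssim1+1/b$.

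For the lower bound define $\varphi(a_0)=0$, and $\varphi(\lambda)=(\lambda-a_0)^{-1}$ at the other eigenvalues of $\tau^\alpha\mathbb L$. Then $|\varphi|\lesssim1$ on the spectrum, while $\varphi(\hat M)$ contains the block $(M-a_0)^{-1}$. So every eigenvector matrix has condition number $\gtrsim1/b$.

A change of basis in time commutes with all spatial operations and with the relaxation step. It transforms $\mathbb G$ into the direct sum of the operators $\mathcal G(\lambda)$, which gives the upper bound for $\|\mathbb G^k\|$. The lower bound follows by applying $\mathbb G^k$ to $v\otimes\phi$, where $v$ is an eigenvector of $\mathbb L$ and $\phi\in\mathcal H$.
\end{proof}

In particular, the diagonalizability hypothesis of both convergence theorems in \cite{SM} holds on uniform meshes whenever $T^\alpha/\sqrt\sigma\notin\mathcal E$. For their one-dimensional DNWR method, with subdomain lengths $h_1,h_2$ and relaxation parameter $\theta$, the operator $\mathcal G(\lambda)$ is the number
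\[
1-\theta-\theta\sqrt{\kappa_1/\kappa_2}\,\tanh\big(h_2\sqrt{\lambda/\kappa_2}\big)\coth\big(h_1\sqrt{\lambda/\kappa_1}\big).
\]
The eigenvalues then determine the worst-case error at every iteration up to the factor $K(1+\sqrt\sigma\,\tau^{-\alpha})$. This factor is at most $2K$ when $\sigma\le\tau^{2\alpha}$.

\section{Conclusions}
For the L1 and Gr\"unwald--Letnikov schemes with $0<\alpha<1$ on uniform meshes, the time matrix of the subdiffusion optimality system is diagonalizable, with best condition number of order $1+\sqrt\sigma\,\tau^{-\alpha}$. This holds uniformly for small $\sigma/T^{2\alpha}$, and with parameter-dependent constants for all other values outside a countable set. In these cases it verifies the hypothesis of \cite{SM} and gives the direct parallel-in-time solver \eqref{direct} without changing the discretization. We have not computed the threshold $\beta_*$, and we do not know whether the exceptional set is empty. The graded meshes of \cite{SM} are not covered, because the proof uses the Toeplitz structure.

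\begin{thebibliography}{99}
\bibitem{BBGM} J.~M. Bogoya, A.~B\"ottcher, S.~M. Grudsky and E.~A. Maximenko, \emph{Eigenvalues of Hermitian Toeplitz matrices with smooth simple-loop symbols}, J. Math. Anal. Appl., 422 (2015), pp.~1308--1334.
\bibitem{BSM} A.~Bouillon, G.~Samaey and K.~Meerbergen, \emph{On generalized preconditioners for time-parallel parabolic optimal control}, SIAM J. Sci. Comput., 46 (2024), pp.~A2298--A2323.
\bibitem{CK} P.~Chigansky and M.~Kleptsyna, \emph{Exact asymptotics in eigenproblems for fractional Brownian covariance operators}, Stochastic Process. Appl., 128 (2018), pp.~2007--2059.
\bibitem{CHM} G.~Ciaramella, L.~Halpern and L.~Mechelli, \emph{Convergence analysis and optimization of a Robin Schwarz waveform relaxation method for time-periodic parabolic optimal control problems}, J. Comput. Phys., 496 (2024), 112572.
\bibitem{DIK} P.~Deift, A.~Its and I.~Krasovsky, \emph{Eigenvalues of Toeplitz matrices in the bulk of the spectrum}, Bull. Inst. Math. Acad. Sin. (N.S.), 7 (2012), pp.~437--461.
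\bibitem{FO} P.~Flajolet and A.~Odlyzko, \emph{Singularity analysis of generating functions}, SIAM J. Discrete Math., 3 (1990), pp.~216--240.
\bibitem{GHRT} M.~J. Gander, L.~Halpern, J.~Ryan and T.~T.~B. Tran, \emph{A direct solver for time parallelization}, in Domain Decomposition Methods in Science and Engineering XXII, Springer, 2016, pp.~491--499.
\bibitem{Garai} G.~Garai, \emph{Continuous two-sided ParaDiag convergence for parabolic optimal control}, arXiv:2612.17431, 2026.
\bibitem{Gar} J.~B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.
\bibitem{HFL} S.~Y. Hon, P.~Y. Fung and X.-L. Lin, \emph{An optimal diagonalization-based preconditioner for parabolic optimal control problems}, SIAM J. Matrix Anal. Appl., 47 (2026), pp.~214--243.
\bibitem{HMW} R.~Hunt, B.~Muckenhoupt and R.~Wheeden, \emph{Weighted norm inequalities for the conjugate function and Hilbert transform}, Trans. Amer. Math. Soc., 176 (1973), pp.~227--251.
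\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{Kw} M.~Kwa\'snicki, \emph{Eigenvalues of the fractional Laplace operator in the interval}, J. Funct. Anal., 262 (2012), pp.~2379--2402.
\bibitem{LLMG} L.~Li, C.~H. Lee, S.~Mu and J.~Gong, \emph{Critical non-Hermitian skin effect}, Nature Commun., 11 (2020), 5491.
\bibitem{LWWZ} J.~Liu, X.-S. Wang, S.-L. Wu and T.~Zhou, \emph{A well-conditioned direct PinT algorithm for first- and second-order evolutionary equations}, Adv. Comput. Math., 48 (2022), 16.
\bibitem{MR} Y.~Maday and E.~M. R{\o}nquist, \emph{Parallelization in time through tensor-product space-time solvers}, C. R. Math. Acad. Sci. Paris, 346 (2008), pp.~113--118.
\bibitem{Mo} G.~M. Mophou, \emph{Optimal control of fractional diffusion equation}, Comput. Math. Appl., 61 (2011), pp.~68--78.
\bibitem{MN} R.~Musina and A.~I. Nazarov, \emph{On fractional Laplacians}, Comm. Partial Differential Equations, 39 (2014), pp.~1780--1790.
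\bibitem{PW} J.~Pestana and A.~J. Wathen, \emph{A preconditioned MINRES method for nonsymmetric Toeplitz matrices}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~273--288.
\bibitem{SM} S.~Sana and B.~C. Mandal, \emph{Optimal control of a subdiffusion model using Neumann-Neumann and Dirichlet-Neumann waveform relaxation algorithms}, arXiv:2404.13283, 2024.
\bibitem{WZ} S.-L. Wu and T.~Zhou, \emph{Diagonalization-based parallel-in-time algorithms for parabolic PDE-constrained optimization problems}, ESAIM Control Optim. Calc. Var., 26 (2020), 88.
\end{thebibliography}

\end{document}
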